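# When Every Head Is Fair: A Sharp Converse for the Expectation of Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair representation learning seeks a representation on which all prediction heads from a given class are fair. For continuous sensitive attributes, Kong, Kim and Kim certify this with the Expectation of Integral Probability Metrics (EIPM), which bounds the generalized demographic parity (GDP) of every discriminator used as a head. However, the bound goes only one way, because the discriminator in EIPM may change with the value of the attribute and a head may not. In this paper, we determine how large EIPM can be when every head is fair. Let $W$ be the largest GDP of a head in the discriminator class. For the maximum mean discrepancy with an RBF kernel and a representation in a ball of $\mathbb R^m$, we prove
$$W\le \mathrm{EIPM}\le C\,(mW)^{1/3}.$$
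The constant depends only on the ratio of the radius to the bandwidth, and no further assumption on the distribution is needed. Extended BCH codes show that the powers of $m$ and $W$ are both optimal. The other two discriminator classes considered for EIPM behave differently. For the Wasserstein distance the optimal power of $W$ is $2/(m+2)$, and for the sigmoid IPM there is no converse once $m\ge2$.

## 1 Introduction

Fair representation learning (FRL) looks for an encoder $h$ such that heads trained later on $Z=h(X)$ do not discriminate with respect to a sensitive attribute $S$ [2], [3], [4]. A standard tool is the integral probability metric (IPM) with a discriminator class $\mathcal V$. When $S$ is binary, this tool loses nothing: the IPM between the two groups is exactly the disparity of the least fair head in $\mathcal V$.

For continuous $S$, Kong, Kim and Kim [1] average the IPM between the conditional and marginal distributions of $Z$. They show that this average, the EIPM, bounds the GDP [5] of all heads in $\mathcal V$, and their algorithm FREM penalizes an estimate of it. They list three candidate classes, giving the Wasserstein distance, the sigmoid IPM and the maximum mean discrepancy (MMD). They select the MMD because it has a closed form.

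The averaging reverses the order of two operations. EIPM is an expectation over $S$ of a supremum over $\mathcal V$. The disparity of the least fair head is a supremum over $\mathcal V$ of an expectation over $S$. Hence FREM might spend accuracy on removing dependence that no head in $\mathcal V$ can use. The aim of this paper is to find out how much dependence of this kind there can be.

The main difficulty is the dimension $m$ of the representation. Exchanging a supremum and an expectation in a Hilbert space costs the square root of its dimension. At accuracy $\varepsilon$, the Taylor features of the RBF kernel span a space whose dimension is $m$ to a power that grows without bound as $\varepsilon\to0$. We show that about $m^2/\varepsilon^4$ directions suffice when they are adapted to the marginal distribution. The remaining directions are controlled by the positivity of the conditional distributions.

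The contributions are as follows.

- We prove the cube-root law $\mathrm{EIPM}\le C(mW)^{1/3}$ for a class of kernels that includes the RBF kernel. It is witnessed by one random head, constructed without looking at $S$.
- We show that $\mathrm{EIPM}\le Cm^\alpha W^\beta$, with $\beta>0$, holds for all dimensions and distributions if and only if $\beta\le1/3$ and $\alpha\ge\beta$.
- We find the optimal converse for the Wasserstein distance and show that none exists for the sigmoid IPM. Of the three candidates in [1], only the MMD has a converse that is polynomial in the dimension.

## 2 Preliminary

### 2.1 Notation

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^m$. After translating and rescaling, we assume $Z=h(X)\in\mathbb B$. The attribute $S$ takes values in any standard Borel space, so it may be multivariate or of mixed type. For a measure $\mu$ and a scalar or vector-valued function $v$, we write $\mu v$ or $\mu(v)$ for $\int v\,d\mu$. We put $H_j=(\mathbb R^m)^{\otimes j}$, with the Frobenius norm $\|\cdot\|$, and $H_0=\mathbb R$. The orthogonal projection onto a subspace $L$ is $\Pi_L$.

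We call a distribution of $(Z,S)$ *regular* if $S$ is uniform on an interval and the joint density, with respect to the product of some finite measure and Lebesgue measure, has a bounded second derivative in $s$. Such a distribution satisfies Assumptions 2 and 3 of [1] with $X=Z$.

### 2.2 Fairness measures

For a class $\mathcal V$ of functions on $\mathbb B$, let $\mathrm{IPM}_{\mathcal V}(Q,P)=\sup_{v\in\mathcal V}|Qv-Pv|$. The GDP of a head $v$ is $\Delta\mathtt{GDP}(v\circ h)=\mathbb E_S|\mathbb P_{Z|S}v-\mathbb P_Zv|$. We compare
$$\mathrm{EIPM}_{\mathcal V}(Z;S)=\mathbb E_S\sup_{v\in\mathcal V}\big|\mathbb P_{Z|S}v-\mathbb P_Zv\big|
\quad\text{and}\quad
W_{\mathcal V}(Z;S)=\sup_{v\in\mathcal V}\Delta\mathtt{GDP}(v\circ h),$$
and we drop the arguments when they are clear. Theorem 2 of [1] gives $W\le\mathrm{EIPM}$. For binary $S$ the two are equal, since all the differences $\mathbb P_{Z|S=s}-\mathbb P_Z$ are multiples of one signed measure.

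### 2.3 Existing comparisons

**Fairness.** Guarantees in FRL typically bound the disparity of a head by a measure of dependence [1], [3], [4], [8]. Petrulionyte, Mairal and Arbel [7] point out that dependence penalties can be needlessly strong when the goal is mean parity, and they optimize the mean parity of a single predictor directly. We are not aware of a result that bounds EIPM by the disparities of its own discriminators.

**Dependence coefficients.** For Lipschitz discriminators, EIPM is the $\tau$-coefficient of Dedecker and Prieur [10], and $W$ is the $\theta$-coefficient of Dedecker and Doukhan [11]. Which measures of dependence dominate which is a classical question [12]. The closest result to ours is the covariance inequality for Hilbert-valued variables of Dehling and Philipp [13], which also follows from Grothendieck's inequality. For the MMD, it bounds EIPM by a constant times the largest GDP over *all* measurable heads bounded by one. That class is too large to yield an equivalence: shrinking $Z$ sends the RBF-based EIPM to zero and leaves the largest GDP over all bounded heads unchanged.

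**Truncation.** Within the class $\mathcal V$, the standard tool is the value of the absolutely summing norm of a Euclidean space [14] (Lemma 10 below). Applied to the Taylor features of degree at most $J$ of the RBF kernel, whose coefficients $a_j$ are given in Example 1, it yields
$$\mathrm{EIPM}\le\sqrt{\tfrac\pi2\tbinom{m+J}{J}}\;W+2\Big(\sum_{j>J}a_j\Big)^{1/2}.\tag{1}$$
This bound is good when $m$ is fixed and $W\to0$. To deduce $\mathrm{EIPM}\le\varepsilon$ from it in high dimension, however, one needs $J\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $W$ of order at most $m^{-J/2}$. We replace this requirement by $W\lesssim\varepsilon^3/m$.

## 3 A converse for EIPM with the MMD

In Section 3.1 we describe the kernels, and in Section 3.2 we state the converse. Section 3.3 applies it to FREM, and Section 3.4 gives two extensions. All proofs are in Appendix A.

### 3.1 The discriminators

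Throughout this section, $\mathcal V$ is the unit ball of the reproducing kernel Hilbert space (RKHS) of a kernel $\kappa$, so that $\mathrm{IPM}_{\mathcal V}$ is the MMD [6].

**Assumption 1.** There are a continuous function $w:[0,1]\to(0,1]$ and numbers $a_j>0$, not depending on $m$, such that
$$\kappa(z,z')=w(|z|)\,w(|z'|)\sum_{j\ge0}a_j\langle z,z'\rangle^j
\quad\text{and}\quad\kappa(z,z)\le1\quad\text{for all } z,z'\in\mathbb B .$$

**Assumption 2.** With $b_j=(\min_{i\le2j}a_i)^{-1/6}$, the sum $A=\sum_{j\ge0}(j+1)\sqrt{a_j}\,b_j$ is finite.

**Example 1 (RBF kernel).** Let $R$ be the radius of a ball containing the representation, divided by the bandwidth. After rescaling, $\kappa(z,z')=\exp(-R^2|z-z'|^2/2)$. Both assumptions hold with $w(t)=e^{-R^2t^2/2}$ and $a_j=R^{2j}/j!$, and $A\le240\,e^{R^2}$ (Appendix A.3).

**Example 2 (Other kernels).** Both assumptions hold for normalized multiples of $(1-\rho\langle z,z'\rangle)^{-\gamma}$ with $0<\rho<1$ and $\gamma>0$, because $\sqrt{a_j}\,b_j$ decays geometrically. On the unit sphere, these are the rational quadratic kernels. Assumption 2 also holds when $a_j\asymp(j+1)^{-p}$ with $p>6$.

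### 3.2 The cube-root law

The following inequality is the main tool.

**Theorem 1 (One random head audits every attribute).** *Suppose that Assumptions 1 and 2 hold. For every probability measure $P$ on $\mathbb B$ and every $\varepsilon>0$, there is a distribution $\nu$ on $\mathcal V$ such that, for all probability measures $Q$ on $\mathbb B$,*
$$\mathrm{IPM}_{\mathcal V}(Q,P)\le2A\Big(\varepsilon+\frac m{\varepsilon^2}\,\mathbb E_{v\sim\nu}|Qv-Pv|\Big).$$

Take $P=\mathbb P_Z$. The distribution $\nu$ is then built from the representation alone, without sensitive labels. For *every* attribute $S$ whose EIPM is at least $4A\varepsilon$, a head drawn from $\nu$ has expected GDP at least $\varepsilon^3/m$. Optimizing over $\varepsilon$ gives the main result.

**Theorem 2 (Cube-root law).** *Suppose that Assumptions 1 and 2 hold. If $P$ is a fixed and $Q$ a random probability measure on $\mathbb B$, then*
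$$\mathbb E\,\mathrm{IPM}_{\mathcal V}(Q,P)\le4A\Big(m\sup_{v\in\mathcal V}\mathbb E|Qv-Pv|\Big)^{1/3}.$$
*In particular, for every distribution of $(Z,S)$,*
$$W\le\mathrm{EIPM}\le4A\,(mW)^{1/3}.$$

The proof builds the tensor powers of $z$ one factor at a time. At each step it retains only the directions in which $P$ has second moment above a threshold $\eta$. This is the sequential truncation used for tensor trains [15], and for moment tensors of low rank by Liu and Li [16].

Our moment tensors need not have low rank, so the discarded part must be controlled under $Q$ as well as under $P$. We do so by splitting off two discarded factors, which lets the positivity of $Q$ be used through the Cauchy–Schwarz inequality. This leaves spaces of dimension about $(m/\eta)^2$ and an error of about $\sqrt\eta$. Balancing $(m/\eta)W$ against $\sqrt\eta$ gives the cube root. Using positivity to control high moments by lower ones is an old idea, seen for instance in Rao's bound for orthogonal arrays [17].

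**Remark 1.** Quantitative smoothness in a scalar attribute gives a different and easier bound. Suppose that $S\in[0,1]$ and that the kernel mean embedding of $\mathbb P_{Z|S=s}$ has second derivative in $s$ of norm at most $L$. Piecewise linear interpolation and Lemma 10 give
$$\mathrm{EIPM}\le\sqrt{\pi(J+1)/2}\;W+L/(8J^2)\qquad\text{for all } J\ge1.$$
This bound depends on the unknown $L$. Theorem 2 has no such parameter and covers attributes of any dimension.

### 3.3 Consequences for FREM

For a set $\mathcal H$ of encoders into $\mathbb B$, let $\mathcal H_{\mathrm{EIPM}}(\delta)$ and $\mathcal H_W(\delta)$ be the subsets on which $\mathrm{EIPM}\le\delta$ and $W\le\delta$, respectively.

Given $Z_1,\dots,Z_n$ with $n\ge2$, let $P_i$ be the empirical distribution without $Z_i$, and let $Q_i$ be the kernel-weighted empirical distribution of [1] at $S_i$. The penalty of FREM and its counterpart for heads are
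$$\widehat{\mathrm{EIPM}}=\frac1n\sum_i\mathrm{IPM}_{\mathcal V}(Q_i,P_i),\qquad
\widehat W=\sup_{v\in\mathcal V}\frac1n\sum_i|Q_iv-P_iv| .$$

**Corollary 3 (Constraints and estimators).** *Under Assumptions 1 and 2,*
$$\mathcal H_{\mathrm{EIPM}}(\delta)\subseteq\mathcal H_W(\delta)\subseteq\mathcal H_{\mathrm{EIPM}}\big(4A(m\delta)^{1/3}\big).$$
*Moreover, for every sample and every smoothing bandwidth for which the weights are defined,*
$$\widehat W\le\widehat{\mathrm{EIPM}}\le\frac2n+4A\Big(m\big(\widehat W+\tfrac2n\big)\Big)^{1/3}.$$

Thus the best encoder under the EIPM constraint at level $4A(m\delta)^{1/3}$ is at least as accurate as any encoder on which all heads in $\mathcal V$ are $\delta$-fair.

### 3.4 Extensions to equal opportunity and less smooth kernels

Theorem 2 does not require $P$ to be the mean of $Q$. Taking $P=\mathbb P_{Z|Y=1}$ and $Q=\mathbb P_{Z|S,Y=1}$ gives the same converse for the equal opportunity version of EIPM in [1].

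A polynomial converse also survives when Assumption 2 fails because the coefficients decay slowly.

**Proposition 4 (Less smooth kernels).** *Suppose that Assumption 1 holds and $a_j\asymp(j+1)^{-p}$ for some $p>1$. Then there is a constant $C$, depending only on the sequence $(a_j)$, such that*
$$\mathrm{EIPM}\le C\,(mW)^{(p-1)/(3p+9)}.$$

For representations on the unit sphere, this covers the Laplace kernel, whose coefficients are positive and of order $j^{-3/2}$ [19].

## 4 Theoretical analysis of sharpness

### 4.1 Optimality of the exponents

The lower bound uses the small limited-independence sample spaces that come from dual BCH codes [18]. Each value of the attribute selects a randomly signed and permuted copy of such a space.

**Theorem 5 (The cube root is attained).** *Suppose that Assumption 1 holds, and fix an integer $k\ge0$. There are constants $c,C>0$, depending only on $k$, $w$ and $(a_j)$, such that for every sufficiently large power of two $m$, some regular distribution satisfies*
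$$\mathrm{EIPM}\ge c\,m^{-k/2}\qquad\text{and}\qquad W\le C\,m^{-(3k+2)/2}.$$

Since $(m\cdot m^{-(3k+2)/2})^{1/3}=m^{-k/2}$, these distributions attain Theorem 2 up to a constant factor for every $k$. The EIPM constraint can therefore reject an encoder at level $\varepsilon$ although every head it protects has GDP of order at most $\varepsilon^3/m$.

**Corollary 6 (All polynomial converses).** *Suppose that Assumptions 1 and 2 hold, and let $\alpha\in\mathbb R$ and $\beta>0$. There is a constant $C$ such that $\mathrm{EIPM}\le Cm^\alpha W^\beta$ for all $m$ and all distributions if and only if $\beta\le1/3$ and $\alpha\ge\beta$. The same is true if only regular distributions are allowed.*

**Remark 2.** For the RBF kernel, the best constant in Theorem 2 grows exponentially in $R^2$. It is at most $960\,e^{R^2}$, and Appendix A.6 shows that it is at least $2^{-1/2}(1-e^{-R^2})R^{-2/3}e^{R^2/6}$.

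The cube-root law relies on a specific feature of EIPM, namely that all conditional distributions are compared with one fixed probability measure.

**Proposition 7 (A fixed reference is needed).** *Suppose that Assumption 1 holds, and fix $d\ge1$. For all large $m$, there are random probability measures $Q,Q'$ on $\mathbb B$ with*
$$\mathrm{IPM}_{\mathcal V}(Q,Q')\ge c\qquad\text{and}\qquad\sup_{v\in\mathcal V}\mathbb E|Qv-Q'v|\le Cm^{-d/2},$$
*where $c,C>0$ do not depend on $m$.*

Hence no argument that sees only the signed measure $Q-P$ and its total variation, as (1) does, can give a polynomial converse. For the same reason, there is none for averaged MMD criteria that compare two groups within the strata of a covariate, as in [9].

### 4.2 The other two discriminator classes

Let $\mathcal V_{\mathrm{Lip}}$ be the class of $1$-Lipschitz functions on $\mathbb B$ that vanish at the origin. Let $\mathcal V_{\mathrm{sig}}$ be the class of functions $z\mapsto(1+e^{-\langle\theta,z\rangle-\mu})^{-1}$ with $\theta\in\mathbb R^m$ and $\mu\in\mathbb R$ [4].

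**Theorem 8 (Wasserstein distance).** *Let $\mathcal V=\mathcal V_{\mathrm{Lip}}$. For each $m$, there are $c_m,C_m>0$ such that every distribution satisfies $\mathrm{EIPM}\le C_mW^{2/(m+2)}$. For each $g\in(0,1]$, some regular distribution satisfies $W\le g$ and $\mathrm{EIPM}\ge c_mg^{2/(m+2)}$.*

**Theorem 9 (Sigmoid IPM).** *Let $\mathcal V=\mathcal V_{\mathrm{sig}}$ and $m\ge2$. For each $g>0$, some regular distribution satisfies $W\le g$ and $\mathrm{EIPM}\ge1/2$.*

The example behind Theorem 9 is in the spirit of the instability of the Cramér–Wold device shown by Zaitsev [20]. The three classes compare as follows.

| Discriminators | Converse |
|---|---|
| RBF unit ball | $\mathrm{EIPM}\lesssim(mW)^{1/3}$, optimal among bounds polynomial in $m$ |
| Lipschitz functions | $\mathrm{EIPM}\le C_mW^{2/(m+2)}$, with the optimal power for each $m$ |
| Sigmoids, $m\ge2$ | none |

## 5 Discussion

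The MMD was chosen in [1] for computational reasons. Our results give it a second justification. It is the only one of the three candidates for which a large EIPM forces a head in the class to be unfair by an amount polynomial in the EIPM and in $1/m$. The results also measure what remains of the gap, which can be as large as $\varepsilon$ against $\varepsilon^3/m$.

These are worst-case statements. The constants are too large to give useful numerical certificates at the scale of the experiments in [1], and we have not measured the gap on real data. The regular distributions in Theorem 5 have second derivatives that grow with $m$, as Remark 1 shows they must.

Two questions remain. For the Laplace kernel on the sphere, Proposition 4 and Theorem 5 place the optimal power of $W$ between $1/27$ and $1/3$, and we do not know its value. It would also be useful to know whether penalizing the random heads of Theorem 1 gives a better trade-off in practice than penalizing EIPM.

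## Appendix A: Proofs for the main theorems

### A.1 Technical lemmas

**Lemma 10.** *Let $L$ be a subspace of dimension $d\ge1$ of a real Hilbert space, and let $t$ be uniform on its unit sphere. Then $\|\Pi_Lx\|\le\sqrt{\pi d/2}\;\mathbb E|\langle t,x\rangle|$ for every $x$.*

*Proof.* A standard Gaussian vector $\xi$ in $L$ is distributed as $\|\xi\|t$, with independent factors. Hence
$$\sqrt{2/\pi}\,\|\Pi_Lx\|=\mathbb E|\langle\xi,x\rangle|=\mathbb E\|\xi\|\cdot\mathbb E|\langle t,x\rangle|\le\sqrt d\;\mathbb E|\langle t,x\rangle|.\qquad\square$$

**Lemma 11.** *If $S$ is uniform on a finite set, then there is a regular distribution with the same marginal of $Z$ for which EIPM and $W$ are both exactly half as large.*

*Proof.* Let $Q_1,\dots,Q_M$ be the conditional distributions and $P$ their average. Fix a smooth function $\phi:[0,1]\to[0,1]$ with compact support in $(0,1)$ and integral $1/2$. Let the new attribute be uniform on $[0,1]$. For $s\in[(i-1)/M,i/M]$, let the conditional distribution of $Z$ be
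$$P+\phi(Ms-i+1)(Q_i-P).$$
The marginal is $P$, and both measures are multiplied by $\int\phi=1/2$. Since $dQ_i/dP\le M$, the density with respect to $P$ has a bounded second derivative in $s$. $\square$

The next lemma is the core of the upper bound.

**Lemma 12.** *Let $\mu$ be a nonnegative measure on $\mathbb B$ of mass at most one, and let $j\ge0$ and $0<\eta\le1$. There are subspaces $G\subseteq H_j$ and $D_k\subseteq H_k$, for $1\le k\le j$, with*
$$\dim G\le(j+1)m/\eta^2,\qquad\dim D_k\le m/\eta,$$
*that have the following property. For every finite nonnegative measure $\mu'$ on $\mathbb B$, the tensors $M_i=(\mu'-\mu)(z^{\otimes i})$ satisfy*
$$\|M_j\|\le\|\Pi_GM_j\|+\sum_{k=1}^j\|\Pi_{D_k\otimes D_k}M_{2k}\|+2\sqrt{j\eta}.$$

*Proof.* **Step 1: the subspaces.** Put $E_0=H_0$. Given $E_{k-1}\subseteq H_{k-1}$, define
$$\psi_{k-1}(z)=\Pi_{E_{k-1}}z^{\otimes(k-1)},\qquad y_k(z)=\psi_{k-1}(z)\otimes z.$$
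Then $y_k(z)$ is the projection of $z^{\otimes k}$ onto $E_{k-1}\otimes\mathbb R^m$. On this space, the operator $\Sigma_k=\mu(y_ky_k^\top)$ is positive semidefinite with trace at most one.

Let $E_k$ be the span of its eigenvectors with eigenvalue greater than $\eta$. Let $D_k$ be the span of the remaining eigenvectors, and put $r_k(z)=\Pi_{D_k}z^{\otimes k}$. Then
$$E_{k-1}\otimes\mathbb R^m=E_k\oplus D_k,\qquad\dim E_k\le1/\eta,\qquad\dim D_k\le m/\eta.$$
We also have $\dim E_0=1\le1/\eta$.

Since $\|\psi_k\|^2+\|r_k\|^2=\|\psi_{k-1}\|^2|z|^2\le\|\psi_{k-1}\|^2$, telescoping gives $\sum_k\|r_k(z)\|^2\le1$. The tensor $\mu(r_k\otimes r_k)$ is the restriction of $\Sigma_k$ to $D_k$, whose eigenvalues are at most $\eta$. Therefore
$$\sum_{k=1}^j\|\mu(r_k\otimes r_k)\|^2\le\eta\sum_{k=1}^j\mu(\|r_k\|^2)\le\eta.\tag{A.1}$$

**Step 2: splitting twice.** Induction on $n$ gives the orthogonal decomposition
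$$H_n=E_n\oplus\bigoplus_{k=1}^nD_k\otimes H_{n-k}.$$
Apply it to $H_j$, and then again to each factor $H_{j-k}$. This gives
$$H_j=G\oplus\bigoplus_{k,l\ge1,\;k+l\le j}D_k\otimes D_l\otimes H_{j-k-l},
\qquad G=E_j\oplus\bigoplus_{k=1}^jD_k\otimes E_{j-k}.$$
In particular, $\dim G\le1/\eta+jm/\eta^2\le(j+1)m/\eta^2$.

**Step 3: positivity.** Let $\lambda$ be any finite nonnegative measure on $\mathbb B$, and put $R_k(z,z')=\langle r_k(z),r_k(z')\rangle$. The projection of $z^{\otimes j}$ onto $D_k\otimes D_l\otimes H_n$, where $n=j-k-l$, is $r_k\otimes r_l\otimes z^{\otimes n}$. By $|\langle z,z'\rangle|\le1$ and the Cauchy–Schwarz inequality in $L^2(\lambda\otimes\lambda)$,
$$\begin{aligned}
\|\lambda(r_k\otimes r_l\otimes z^{\otimes n})\|^2
&=\iint R_kR_l\,\langle z,z'\rangle^n\,d\lambda\,d\lambda\\
&\le\Big(\iint R_k^2\,d\lambda\,d\lambda\Big)^{1/2}\Big(\iint R_l^2\,d\lambda\,d\lambda\Big)^{1/2}\\
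&=\|\lambda(r_k\otimes r_k)\|\,\|\lambda(r_l\otimes r_l)\|.
\end{aligned}$$
Summing over $k$ and $l$ and taking square roots gives
$$\|\Pi_{G^\perp}\lambda(z^{\otimes j})\|\le\sum_{k=1}^j\|\lambda(r_k\otimes r_k)\|.\tag{A.2}$$

**Step 4: conclusion.** Apply (A.2) to $\mu'$ and to $\mu$ separately. Since $(\mu'-\mu)(r_k\otimes r_k)=\Pi_{D_k\otimes D_k}M_{2k}$, the triangle inequality gives
$$\|\Pi_{G^\perp}M_j\|\le\sum_{k=1}^j\|\Pi_{D_k\otimes D_k}M_{2k}\|+2\sum_{k=1}^j\|\mu(r_k\otimes r_k)\|.$$
By (A.1) and Cauchy–Schwarz, the last sum is at most $\sqrt{j\eta}$. $\square$

For the lower bounds, we identify $u\in\{\pm1\}^m$ with the point $u/\sqrt m\in\mathbb B$. For $T\subseteq\{1,\dots,m\}$, we write $\chi_T(u)=\prod_{i\in T}u_i$.

**Lemma 13.** *Under Assumption 1, on the cube we have $\kappa(u,u')=\sum_T\lambda_{|T|}\chi_T(u)\chi_T(u')$, where*
$$w(1)^2a_d\,d!\,m^{-d}\le\lambda_d\le\tbinom md^{-1},\qquad\text{and}\qquad\lambda_{d+2}\le\lambda_d\ \text{ for } d\le m-2.$$
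*For a signed measure $\Delta$ on the cube,*
$$\sup_{v\in\mathcal V}|\Delta v|^2=\sum_T\lambda_{|T|}(\Delta\chi_T)^2.$$
*Every $v\in\mathcal V$ agrees on the cube with $\sum_Tc_T\sqrt{\lambda_{|T|}}\,\chi_T$ for some coefficients with $\sum_Tc_T^2\le1$.*

*Proof.* Expanding
$$e^{t\langle u,u'\rangle/m}=\prod_i\big(\cosh(t/m)+u_iu_i'\sinh(t/m)\big)$$
gives the stated form with $\lambda_d=w(1)^2\sum_ja_jp_j(d)$, where
$$\sum_jp_j(d)\frac{t^j}{j!}=\cosh^{m-d}(t/m)\,\sinh^d(t/m).$$
All $p_j(d)$ are nonnegative and $p_d(d)=d!\,m^{-d}$, which gives the lower bound. The upper bound follows from $\sum_d\binom md\lambda_d=\kappa(u,u)\le1$.

The generating function of $p_j(d)-p_j(d+2)$ is $\cosh^{m-d-2}(t/m)\sinh^d(t/m)$, which has nonnegative coefficients. This proves the monotonicity. The last two claims hold because $(\sqrt{\lambda_{|T|}}\,\chi_T)_T$ is a feature map for the restricted kernel. $\square$

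### A.2 Proof for Theorem 1

The map $z\mapsto w(|z|)(\sqrt{a_j}\,z^{\otimes j})_{j\ge0}$ is a feature map for $\kappa$. Let $d\mu=w(|z|)\,dP$ and $d\mu'=w(|z|)\,dQ$. Both are nonnegative with mass at most one. With $M_j=(\mu'-\mu)(z^{\otimes j})$, we have $\|M_j\|\le2$ and
$$\mathrm{IPM}_{\mathcal V}(Q,P)=\Big(\sum_ja_j\|M_j\|^2\Big)^{1/2}\le\sum_j\sqrt{a_j}\,\|M_j\|.\tag{A.3}$$

We claim that for each $j$ there is a distribution $\nu_j$ on $\mathcal V$, not depending on $Q$, such that
$$\|M_j\|\le2(j+1)\,b_j\Big(\varepsilon+\frac m{\varepsilon^2}\,\mathbb E_{v\sim\nu_j}|Qv-Pv|\Big).\tag{A.4}$$

If $\varepsilon b_j>1$, this follows from $\|M_j\|\le2$, with $\nu_j$ the point mass at $v=0$. Otherwise, apply Lemma 12 to $\mu$ with $\eta=(\varepsilon b_j)^2$.

For a nonzero subspace $L\subseteq H_i$ with $i\le2j$, draw $t$ uniformly from the unit sphere of $L$ and put
$$v_L(z)=\sqrt{a_i}\,w(|z|)\,\langle t,z^{\otimes i}\rangle .$$
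Then $v_L\in\mathcal V$ and $Qv_L-Pv_L=\sqrt{a_i}\,\langle t,M_i\rangle$. Since $a_i^{-1/2}\le b_j^3$, Lemma 10 gives
$$\|\Pi_LM_i\|\le\sqrt{\tfrac\pi2\dim L}\;\,b_j^3\;\mathbb E|Qv_L-Pv_L|.$$

Use this for $L=G$ and for $L=D_k\otimes D_k$, $1\le k\le j$, omitting any zero subspace. The coefficients on the right sum to at most
$$\sqrt{\tfrac\pi2}\,\big(\sqrt{j+1}+j\big)\frac m\eta\,b_j^3\le2(j+1)\,b_j\frac m{\varepsilon^2}.$$
Let $\nu_j$ mix the distributions of these heads, each with weight equal to its coefficient divided by the right-hand side, and place the remaining weight at $v=0$. Since $2\sqrt{j\eta}\le2(j+1)b_j\varepsilon$, Lemma 12 yields (A.4).

Finally, insert (A.4) into (A.3) and take $\nu=A^{-1}\sum_j(j+1)\sqrt{a_j}\,b_j\,\nu_j$. $\square$

### A.3 Proof for Theorem 2 and Example 1

Let $g=\sup_v\mathbb E|Qv-Pv|$. Since $\nu$ does not depend on $Q$, Theorem 1 and Fubini's theorem give
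$$\mathbb E\,\mathrm{IPM}_{\mathcal V}(Q,P)\le2A(\varepsilon+mg/\varepsilon^2).$$
Take $\varepsilon=(mg)^{1/3}$, or let $\varepsilon\downarrow0$ if $g=0$. The second statement is the case $P=\mathbb P_Z$ and $Q=\mathbb P_{Z|S}$.

For the RBF kernel, the ratios $a_{j+1}/a_j$ decrease, so $\min_{i\le2j}a_i=\min(1,a_{2j})$. Also, $(2j)!\le4^j(j!)^2$ gives $a_{2j}\ge4^{-j}a_j^2$. Hence
$$\sqrt{a_j}\,b_j\le\max\big\{a_j^{1/2},\,(4^ja_j)^{1/6}\big\}.$$
From $x^j/j!\le e^x$ we obtain $a_j\le2^{-j}e^{2R^2}$ and $4^ja_j\le(2/3)^je^{6R^2}$. Therefore
$$A\le e^{R^2}\sum_j(j+1)(2/3)^{j/6}\le240\,e^{R^2}.\qquad\square$$

### A.4 Proof for Corollary 3

The inclusions restate Theorem 2, and the inequality $\widehat W\le\widehat{\mathrm{EIPM}}$ is immediate.

Let $P$ be the empirical distribution of the full sample. Then $P-P_i=(\delta_{Z_i}-P_i)/n$, so $\mathrm{IPM}_{\mathcal V}(P_i,P)\le2/n$. Apply Theorem 2 to $P$ and $Q=Q_I$, where $I$ is uniform on $\{1,\dots,n\}$, and use the triangle inequality on each side. $\square$

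### A.5 Proof for Proposition 4

Put $t=(mW)^{1/3}$. Since $\mathrm{EIPM}\le2$, we may assume $t\le1$. The proof of (A.4) does not use Assumption 2. Taking expectations in it, as in Appendix A.3, gives $\mathbb E\|M_j\|\le4(j+1)b_jt$.

Here $\sqrt{a_j}\,b_j\le C(j+1)^{-p/3}\le C$. Splitting the sum of squares in (A.3) at an integer $J\ge1$ gives
$$\mathrm{EIPM}\le4t\sum_{j<J}(j+1)\sqrt{a_j}\,b_j+2\Big(\sum_{j\ge J}a_j\Big)^{1/2}\le C'\big(J^2t+J^{-(p-1)/2}\big).$$
Take $J=\lceil t^{-2/(p+3)}\rceil$, or let $J\to\infty$ if $t=0$. $\square$

### A.6 Proof for Theorem 5, Corollary 6 and Remark 2

In this subsection, constants may depend on $k$, $w$ and $(a_j)$, but not on $m$.

**The code.** Index the coordinates by the field $\mathbb F_m$, and define the extended BCH code
$$\mathcal C=\Big\{T\subseteq\mathbb F_m:\ |T|\text{ is even, and }\sum_{x\in T}x^i=0\text{ for }i=1,3,\dots,2k-1\Big\}.$$
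It is a group under symmetric difference. Squaring is additive in $\mathbb F_m$, so every $T\in\mathcal C$ satisfies $\sum_{x\in T}(1,x,\dots,x^{2k})=0$. By the Vandermonde determinant, any $2k+1$ of these vectors are linearly independent. Thus every nonempty $T\in\mathcal C$ has $|T|\ge2k+2$.

Let $N_d$ be the number of members of $\mathcal C$ of size $d$. For large $m$, we claim that
$$N_{2k+2}\ge c\,m^{k+2},\qquad N_d\le\tbinom m{d-k}\quad(d\ge2k+2).\tag{A.5}$$

For the first bound, let $M=\binom m{k+1}$. The $k$ power sums in the definition of $\mathcal C$ take at most $m^k$ joint values. By Cauchy–Schwarz, at least $M^2/m^k-M$ ordered pairs of distinct $(k+1)$-sets have equal power sums. The symmetric difference of such a pair is a nonempty member of $\mathcal C$ of size at most $2k+2$. So its size is exactly $2k+2$, and the two sets partition it. Each member of $\mathcal C$ arises from at most $2^{2k+2}$ pairs, which proves the bound.

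For the second bound, two distinct members of size $d$ cannot share $d-k$ elements, since their symmetric difference would then have size at most $2k$.

**The distribution.** Let $U$ be uniform on the group $\{u:\chi_T(u)=1\text{ for all }T\in\mathcal C\}$. By duality, $\mathbb E\chi_T(U)=\mathbf 1\{T\in\mathcal C\}$.

Let $S=(\xi,\pi)$, where $\xi$ is uniform on $\{\pm1\}^m$, $\pi$ is a uniform permutation, and $\xi,\pi,U$ are independent. Put $Z=(\xi_xU_{\pi(x)})_x/\sqrt m$. Then $Z$ is uniform on the cube. The signed measure $\Delta=\mathbb P_{Z|S}-\mathbb P_Z$ satisfies $\Delta\chi_\emptyset=0$ and
$$\Delta\chi_T=\chi_T(\xi)\,\mathbf 1\{\pi(T)\in\mathcal C\}\qquad(T\ne\emptyset).$$

**Bound for EIPM.** By Lemma 13 and (A.5), for every value of $S$,
$$\sup_{v\in\mathcal V}|\Delta v|^2=\sum_{d\ge2k+2}N_d\lambda_d\ge c\,m^{k+2}\,m^{-(2k+2)}=c\,m^{-k}.$$

**Bound for $W$.** Expand $v\in\mathcal V$ as in Lemma 13. The variables $\chi_T(\xi)$ are orthonormal, and $\pi(T)$ is a uniform set of size $|T|$. Hence
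$$\mathbb E(\Delta v)^2=\sum_{T\ne\emptyset}c_T^2\,\lambda_{|T|}\frac{N_{|T|}}{\binom m{|T|}}\le\max_{d\ge2k+2,\ d\text{ even}}\frac{\lambda_dN_d}{\binom md}.$$
Let $d_0$ be the even member of $\{3k+2,3k+3\}$. For even $d\ge d_0$, the term is at most
$$\lambda_d\le\lambda_{d_0}\le\tbinom m{d_0}^{-1}\le Cm^{-(3k+2)}.$$
For $2k+2\le d<d_0$, Lemma 13 and (A.5) bound it by
$$\tbinom m{d-k}\tbinom md^{-2}\le Cm^{-(d+k)}\le Cm^{-(3k+2)}.$$
Thus $W\le Cm^{-(3k+2)/2}$. Lemma 11 makes the distribution regular, which proves Theorem 5.

**Corollary 6.** If $\beta\le1/3$ and $\alpha\ge\beta$, then
$$\mathrm{EIPM}\le\min\{2,\,4A(mW)^{1/3}\}\le C(mW)^\beta\le Cm^\alpha W^\beta.$$
Conversely, if the inequality holds for regular distributions, Theorem 5 forces $-k/2\le\alpha-\beta(3k+2)/2$ for every $k\ge0$. The case $k=0$ gives $\alpha\ge\beta$, and letting $k\to\infty$ gives $\beta\le1/3$.

**Remark 2.** For the RBF kernel, $\lambda_d=e^{-R^2}\cosh^{m-d}(R^2/m)\sinh^d(R^2/m)$. Take the distribution above with $k=0$, before applying Lemma 11. Then $\mathcal C$ consists of all sets of even size. As $m\to\infty$,
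$$\mathrm{EIPM}^2=\frac{1+e^{-2R^2}}2-\lambda_0\to\frac{(1-e^{-R^2})^2}2,\qquad m^2W^2\le m^2\lambda_2\to R^4e^{-R^2}.$$
These limits give the stated lower bound on $\mathrm{EIPM}/(mW)^{1/3}$. $\square$

### A.7 Proof for Proposition 7

Let $\xi$ be uniform on $\{\pm1\}^m$. For $0\le l\le d$, let $Q_l$ be the product distribution on the cube whose $i$th coordinate has mean $\xi_il/d$. Put
$$\Delta=2^{1-d}\sum_{l=0}^d(-1)^{d-l}\tbinom dl\,Q_l.$$
The positive coefficients sum to $1$ and the negative ones to $-1$. So $\Delta=Q-Q'$ for two probability measures $Q$ and $Q'$.

We have $\Delta\chi_T=t_{|T|}\chi_T(\xi)$, where $t_i$ is $2^{1-d}$ times the $d$th finite difference of $l\mapsto(l/d)^i$ at zero. Thus $t_i=0$ for $i<d$, $t_d=2^{1-d}d!/d^d$, and $|t_i|\le2$ for all $i$. Lemma 13 now gives
$$\mathrm{IPM}_{\mathcal V}(Q,Q')^2\ge\tbinom md\lambda_dt_d^2\ge c,\qquad
\mathbb E(\Delta v)^2\le4\max(\lambda_d,\lambda_{d+1})\le Cm^{-d}$$
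for every $v\in\mathcal V$. $\square$

### A.8 Proof for Theorem 8

In this subsection, constants depend only on $m$. Write $\Delta=\mathbb P_{Z|S}-\mathbb P_Z$.

**Upper bound.** We use the standard dyadic decomposition. Extend $v\in\mathcal V_{\mathrm{Lip}}$ to $[-1,1]^m$ by composing it with the projection onto $\mathbb B$. For $l\ge0$, let $\phi_{l,i}$ be the tensor-product hat functions of the grid of spacing $2^{-l}$. There are $n_l=(2^{l+1}+1)^m$ of them. Let $I_lv$ be the multilinear interpolant on this grid, and put $I_{-1}v=0$. Then
$$\|v-I_lv\|_\infty\le\sqrt m\,2^{-l},\qquad I_lv-I_{l-1}v=\sum_ic_{l,i}\phi_{l,i}\quad\text{with }|c_{l,i}|\le C2^{-l}.$$
Consequently, for every integer $L\ge0$,
$$\sup_v|\Delta v|\le C2^{-L}+C\sum_{l=0}^L\sum_i2^{-l}|\Delta\phi_{l,i}|.$$

For any signs $\xi_i$, the function $f_\xi=2^{-l}\sum_i\xi_i\phi_{l,i}$ is $2\sqrt m$-Lipschitz. Since $\Delta$ annihilates constants, $\mathbb E_S|\Delta f_\xi|\le2\sqrt m\,W$. Now take the signs independent and uniform. By Cauchy–Schwarz and Khintchine's inequality $(\sum_ix_i^2)^{1/2}\le\sqrt3\,\mathbb E|\sum_i\xi_ix_i|$,
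$$\mathbb E_S\sum_i2^{-l}|\Delta\phi_{l,i}|\le\sqrt{3n_l}\;\mathbb E_\xi\mathbb E_S|\Delta f_\xi|\le C2^{lm/2}W.$$
Thus $\mathrm{EIPM}\le C(2^{-L}+2^{Lm/2}W)$. If $0<W\le1$, choose $2^{-L}\asymp W^{2/(m+2)}$. If $W=0$, let $L\to\infty$. If $W>1$, use $\mathrm{EIPM}\le2$.

**Lower bound.** For all sufficiently small $\tau>0$, the set $\mathbb B\cap\tau\mathbb Z^m$ contains $N\ge c\tau^{-m}$ disjoint pairs $(x_i,y_i)$ with $|x_i-y_i|=\tau$. Let $S=\xi$ be uniform on $\{\pm1\}^N$. Given $S$, choose $i$ uniformly, and set $Z=x_i$ if $\xi_i=1$ and $Z=y_i$ otherwise. Then
$$\Delta=\frac1{2N}\sum_i\xi_i(\delta_{x_i}-\delta_{y_i}).$$
Testing with the distance to the support of $\mathbb P_{Z|S}$, minus a constant, gives $\mathrm{EIPM}\ge\tau/2$. For a fixed $1$-Lipschitz $v$, we have $\mathbb E(\Delta v)^2\le\tau^2/(4N)$, so $W\le C\tau^{(m+2)/2}$. Take $\tau$ to be a small constant times $g^{2/(m+2)}$ and apply Lemma 11. $\square$

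### A.9 Proof for Theorem 9

Fix $0<\eta<\pi/4$ and $L>0$. Take the following independent variables:

- $S$, uniform on $[0,2\pi]$;
- $\xi$, a uniform sign;
- $\tau$, with a smooth density compactly supported in $(0,\eta)$;
- $\rho$, with $\log\rho$ uniform on $[-L,0]$.

With $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$, put
$$\Theta=S+\xi(\pi/2-\tau)\pmod{2\pi},\qquad Z=\rho\,e(\Theta).$$
The angle $\Theta$ is uniform and independent of $\rho$. Its conditional density given $S=s$ is a smooth periodic function of $\Theta-s$, so the distribution is regular.

**Bound for EIPM.** The half-space $\{z:\langle e(s),z\rangle>0\}$ has probability $1$ given $S=s$, and marginal probability $1/2$. Its boundary is null under both distributions. Off the boundary, its indicator is a pointwise limit of sigmoids. Hence $\mathrm{EIPM}\ge1/2$.

**Bound for $W$.** Write $D(f)=\mathbb E_S|\mathbb P_{Z|S}f-\mathbb P_Zf|$. This is a seminorm, and $D(f)\le2\,\mathbb E|f(Z)|$.

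A sigmoid is an average of indicators of half-spaces, because it is the distribution function of a logistic variable evaluated at an affine function. On the plane containing $Z$, each such indicator is constant or is the indicator of a half-plane. Taking complements and ignoring null boundaries, it suffices to bound $D(f)$ for
$$f=\mathbf 1\{\rho\cos(\Theta-\alpha)>t\},\qquad t\ge0.$$

Let $f_0=\mathbf 1\{\rho>t\}\,\mathbf 1\{\cos(\Theta-\alpha)>0\}$. The two functions differ only if $\cos(\Theta-\alpha)>0$ and $t<\rho\le t/\cos(\Theta-\alpha)$. Since $\log\rho$ is uniform,
$$\mathbb E|f-f_0|\le\frac1{2\pi L}\int_{-\pi/2}^{\pi/2}\log\frac1{\cos\theta}\,d\theta=\frac{\log2}{2L}.$$

Given $S$ and $\tau$, the two possible values of $\cos(\Theta-\alpha)$ are $-\sin(S-\alpha-\tau)$ and $\sin(S-\alpha+\tau)$. They have opposite signs unless $S-\alpha$ lies within $\eta$ of a multiple of $\pi$, an event of probability $2\eta/\pi$.

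Outside this event, $\mathbb E(f_0\mid S)=\mathbb P(\rho>t)/2=\mathbb Ef_0$. On it, the two differ by at most $1/2$. Hence $D(f_0)\le\eta/\pi$, and
$$W\le\frac\eta\pi+\frac{\log2}L .$$
This is at most $g$ when $\eta$ is small and $L$ is large. $\square$
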